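# Individual Treatment Effect: Sharp Bounds on the pmf by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized experiment identifies the marginal distributions of the potential outcomes, but in general only bounds the distribution of the individual treatment effect (ITE). Zhang and Richardson (2025) show that sums of Fréchet bounds give sharp bounds on the probability mass function (pmf) of the ITE. In this paper, we give a short proof of their theorem for finite and countably infinite supports alike. The main difficulty is to attain the lower bound. For each outcome value we write down a table that has the correct marginals and at most one negative entry. Either one of these tables already attains the bound, or a weighted average of them with the independence table does. The proof uses no outside result.

## 1 Introduction

The individual treatment effect $Y_1-Y_0$ depends on two potential outcomes that are never observed together, so its distribution is only partially identified. Bounds on its cumulative distribution function have been studied in Fan and Park (2010), and bounds for ordinal outcomes in Lu et al. (2018). Zhang and Richardson (2025, Theorem 12) obtain sharp bounds on its pmf. Their proof combines Strassen's theorem for finite sets, a proposition on how many Fréchet lower bounds can be positive, and two explicit constructions.

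The underlying question about tables with given margins has appeared in other fields. The upper bound is the classical maximal coupling; see Lindvall (1992). Erdős and Minc (1973) characterize the diagonals of finite nonnegative matrices with given row and column sums, which implies the theorem for finite supports. Tables with zero diagonal also arise as the matching rates in first-come-first-served bipartite matching, studied through Markov chains in Caldentey et al. (2009) and Adan and Weiss (2012). A closed form for these rates is displayed in Adan et al. (2018, equation (3)).

In this work, we observe that the table Zhang and Richardson use when the lower bound is positive also settles the harder case when it is zero, provided we allow one entry to be negative and then average. In Section 2, we state the theorem and prove it in full. In Section 3, we compare the proof with earlier arguments and identify the ingredients taken from them.

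## 2 Sharp bounds on the pmf of the ITE

Which values of $P(Y_1-Y_0=\delta)$ are compatible with the marginals?

**Theorem 1** (Zhang and Richardson, 2025). *Fix $\delta\in\mathbb R$ and the marginal distributions of discrete random variables $Y_1,Y_0$. Write*

$$p_i=P(Y_1=i),\qquad q_i=P(Y_0=i-\delta),$$

$$L_i=\max\{p_i+q_i-1,\,0\},\qquad U_i=\min\{p_i,q_i\}.$$

*Every joint distribution with these marginals satisfies*

$$\sum_i L_i\;\le\; P(Y_1-Y_0=\delta)\;\le\;\sum_i U_i, \tag{1}$$

*and each bound is attained by some such joint distribution.*

### 2.1 Proof of Theorem 1

All indices range over the finite or countable set $\{i:p_i+q_i>0\}$, outside which $L_i=U_i=0$. Put $\pi(i,j)=P(Y_1=i,\,Y_0=j-\delta)$. The joint distributions with the given marginals then correspond exactly to the nonnegative tables $\pi$ with row sums $p_i$ and column sums $q_j$. We call these tables *couplings*. The probability in (1) is the diagonal sum $\sum_i\pi(i,i)$.

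**The bounds are valid.** In any coupling, $0\le\pi(i,i)\le U_i$. Row $i$ and column $i$ together carry mass $p_i+q_i-\pi(i,i)\le1$, so also $\pi(i,i)\ge L_i$. Summing over $i$ gives (1).

**The lower bound is attained.** For each $k$, let the *cross* $C_k$ be the table that vanishes outside row $k$ and column $k$, with

$$C_k(k,j)=q_j\ \ (j\ne k),\qquad C_k(i,k)=p_i\ \ (i\ne k),\qquad C_k(k,k)=p_k+q_k-1 .$$

Row $i\neq k$ sums to $p_i$, and row $k$ sums to $(1-q_k)+(p_k+q_k-1)=p_k$. By symmetry, the column sums are the $q_j$. The *center* $C_k(k,k)$ is the only entry that can be negative, and the only diagonal entry that can be nonzero.

*Case 1: some center $C_k(k,k)$ is nonnegative.* Then $C_k$ is a coupling with diagonal sum $L_k\le\sum_iL_i$. By (1), equality holds.

*Case 2: every center is negative.* We use the centers to cancel the diagonal of the independence table $(p_iq_j)$. Set

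$$w_k=\frac{p_kq_k}{1-p_k-q_k}\ge0,\qquad \pi(i,j)=\frac{p_iq_j+\sum_k w_k\,C_k(i,j)}{1+\sum_k w_k}. \tag{2}$$

As a weighted average of tables with the correct row and column sums, $\pi$ has the correct row and column sums. Off the diagonal, every term is nonnegative. On the diagonal, the numerator is

$$p_iq_i+w_i(p_i+q_i-1)=0 .$$

So $\pi$ is a coupling with diagonal sum $0=\sum_iL_i$.

For infinite supports, the sums here converge absolutely and may be interchanged. Indeed, all but finitely many $k$ have $p_k+q_k\le\frac12$ and hence $w_k\le p_k$, and the absolute values of the entries of each $C_k$ sum to at most $3$.

**The upper bound is attained.** We use the usual maximal coupling. Let $s=\sum_i(p_i-U_i)=\sum_j(q_j-U_j)$ and

$$\pi(i,j)=U_i\,\mathbf 1\{i=j\}+\frac{(p_i-U_i)(q_j-U_j)}{s},$$

omitting the fraction if $s=0$, in which case $p_i=q_i=U_i$ for all $i$. The entries are nonnegative. Row $i$ sums to $U_i+(p_i-U_i)=p_i$, and likewise column $j$ sums to $q_j$. Since $U_i$ equals $p_i$ or $q_i$, the fraction vanishes when $i=j$. So $\pi$ is a coupling with diagonal sum $\sum_iU_i$. ∎

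**Corollary 2.** *The values of $P(Y_1-Y_0=\delta)$ compatible with the marginals form the whole interval $[\sum_iL_i,\sum_iU_i]$.*

*Proof.* Mixtures of the two extremal couplings are couplings, and the diagonal sum is linear. ∎

### 2.2 Example with three outcome values

Suppose that $\delta=0$ and both potential outcomes are uniform on $\{0,1,2\}$. Every center is $-\frac13$ and every weight is $w_k=\frac13$. The average (2) reads

$$\frac1{18}\left[
\begin{pmatrix}1&1&1\\1&1&1\\1&1&1\end{pmatrix}
+\begin{pmatrix}-1&1&1\\1&0&0\\1&0&0\end{pmatrix}
+\begin{pmatrix}0&1&0\\1&-1&1\\0&1&0\end{pmatrix}
+\begin{pmatrix}0&0&1\\0&0&1\\1&1&-1\end{pmatrix}\right]
=\frac16\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}.$$

Each cross clears one diagonal entry and leaves the others alone. This is why the weights can be chosen separately, with no system of equations to solve.

## 3 Discussion of earlier proofs

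### 3.1 Which ingredients were already known?

The argument for validity and the maximal coupling are standard. The cross with positive center is the construction in Case 2 of the proof of Zhang and Richardson (2025). Matrices whose off-diagonal mass lies in one row and the corresponding column also occur in the equality case of Erdős and Minc (1973).

For finite supports, the coupling produced by (2) is also known. Expanding it for $i\ne j$ gives

$$\pi(i,j)=\frac{p_iq_j}{1+\sum_kw_k}\cdot\frac{(1-p_i)(1-q_j)-p_jq_i}{(1-p_i-q_i)(1-p_j-q_j)}. \tag{3}$$

This is equation (3) of Adan et al. (2018). It gives the matching rates in the model of Caldentey et al. (2009) when each server type can serve all customer types but one.

Our contribution is the proof by averaging signed crosses with the independence table, which we have not seen elsewhere.

### 3.2 In what sense is the proof simpler?

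The difficulty of Theorem 1 lies in finding a coupling with zero diagonal when $p_k+q_k<1$ for all $k$. Once the crosses are written down, as they must be anyway for Case 1, our proof of this step rests on the single identity $p_kq_k+w_k(p_k+q_k-1)=0$. The other arguments we know each need more.

- **Strassen's theorem.** Zhang and Richardson (2025) obtain the coupling from a general existence theorem equivalent to Hall's marriage theorem; see Koperberg (2024). The version they quote is for finite sets. We need neither that theorem nor their proposition on positive Fréchet lower bounds.

- **Matching rates.** In the queueing literature, (3) comes from the ergodicity and stationary distribution of a Markov chain. One could instead take (3) as given and check its sign and its marginals by calculation. In the form (2), both properties are inherited from the tables being averaged.

- **Rearrangement.** There are folklore arguments that move mass off the diagonal. One takes a coupling that minimizes the diagonal sum and applies an exchange of mass. This needs a compactness argument to produce the minimizer. Others order the outcomes and then either shift one marginal cyclically, or reverse it and repair the overlap by swaps. We recall integer versions of these from solutions to Problem F of AtCoder Beginner Contest 178. They need an analysis of how the ordered blocks overlap. The average (2) involves no minimizer, ordering or repair step.

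For finite supports one may also cite the theorem of Erdős and Minc (1973), but it contains the zero-diagonal statement as a special case. We know that paper through its review (Zbl 277.15011), and so make no comparison with its proof.
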